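# Linear convergence of a modified Liu–Storey conjugate gradient method on analytic Morse–Bott functions with bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu proved that a modified Liu–Storey method with the strong Wolfe line search satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. We strengthen this conclusion for objectives that are also subanalytic. For all such objectives, the gradient tends to zero along a set of iterations of density one, and the function values converge at the Łojasiewicz rates known for steepest descent. If, in addition, the Łojasiewicz exponent is $1/2$ and the level set contains no segment of stationary points, then the whole sequence of iterates converges R-linearly to a stationary point. This covers every analytic Morse–Bott function with a bounded level set. The stationary points may be non-isolated and may be saddle points, and no restart is used. Two examples show that neither subanalyticity nor the condition on segments can be omitted.

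**MSC:** 90C26; 90C30; 65K05; 32B20

**Keywords:** unconstrained optimization; conjugate gradient method; strong Wolfe line search; linear convergence; Łojasiewicz inequality; Morse–Bott function

## 1 Introduction

Conjugate gradient methods store only a few vectors, which makes them a standard choice for large problems of the form

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, with gradient $g$. Writing $f_k=f(x_k)$ and $g_k=g(x_k)$, these methods generate

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.3}$$

where $\alpha_k>0$ comes from a line search. Two classical parameters are those of Polak–Ribière–Polyak [1, 2] and Liu–Storey [3]:

$$\beta_k^{\rm PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm LS}=-\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^Tg_{k-1}}.$$

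Powell [4] showed that the PRP method can fail on nonconvex functions. Gilbert and Nocedal [5] obtained $\liminf\|g_k\|=0$ for nonnegative parameters with their property $(*)$, under the sufficient descent condition. Wu [6] followed this approach for the variant of the LS method studied here. Such a conclusion concerns only a subsequence, and it gives no rate.

Linear rates for conjugate gradient methods are known under stronger hypotheses. Das Gupta *et al.* [7] treat strongly convex functions and exact line searches. Neumaier *et al.* [8] designed a different method that converges linearly when its limit is a strong local minimizer. These hypotheses exclude non-isolated minimizers, which arise whenever the objective has a continuous symmetry (see [9]).

The usual tool for non-isolated stationary points is the Łojasiewicz inequality. We say that $f$ has *exponent* $\vartheta\in[\frac12,1)$ at $z$ if, for some $\mu>0$,

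$$\|g(x)\|^2\ge\mu|f(x)-f(z)|^{2\vartheta}\quad\text{for all }x\text{ near }z. \tag{1.4}$$

An analytic function has exponent $\frac12$ at a stationary point exactly when it is *Morse–Bott* there [10]. This means that the nearby stationary points form a manifold whose tangent space is the kernel of the Hessian. Absil *et al.* [11] used (1.4) to prove convergence of the iterates of Wolfe line search methods, and Attouch and Bolte [12] showed how the exponent determines a rate. However, the result of [11] needs the angle between $d_k$ and $-g_k$ to stay away from $\pi/2$. The method of [6] does not have this property, and we shall see that (1.4) alone gives it neither convergence of the iterates nor a linear rate.

We keep the assumptions of [6], namely a bounded level set and a Lipschitz continuous gradient, and add that $f$ is subanalytic. This includes all analytic and all semialgebraic objectives. For every choice of strong Wolfe steps we prove the following.

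1. The averages $\frac1K\sum_{k\le K}\|g_k\|$ tend to zero. The values $f_k$ converge R-linearly if the exponent is $\frac12$, and at the rate $O(k^{-1/(2\vartheta-1)})$ if it is $\vartheta>\frac12$.
2. If the exponent is $\frac12$ and the level set contains no segment of stationary points, then $x_k$ converges R-linearly to a stationary point. The condition on segments is automatic for analytic $f$.
3. If the exponent is $\frac12$ throughout the level set, then $O(\log(1/\varepsilon))$ iterations suffice to reach $\|g_k\|\le\varepsilon$, uniformly over starting points in that set.

We know of no earlier published result that gives convergence of the iterates of this method to non-isolated stationary points.

The proofs start from an observation of Gilbert and Nocedal [5]: while the search directions are long, the iterates move almost along a line. For the present method, the directions can stay long only if the gradient keeps turning, and a subanalytic gradient can turn only boundedly often along a line. We deduce that very long directions force many well separated, almost stationary points onto one line. This is impossible when there is no segment of stationary points.

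Section 2 describes the algorithm. Section 3 contains the convergence analysis, and Section 4 gives the two examples.

## 2 The algorithm

Wei, Yao and Liu [13] modified the PRP parameter to

$$\beta_k^{\rm WYL}=\frac{g_k^T\big(g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\big)}{\|g_{k-1}\|^2}.$$

Its sufficient descent property for $\sigma<\frac14$ was proved in [14], and the same numerator was combined with the Hestenes–Stiefel and LS denominators in [15]. Wu [6] proposed

$$\beta_k^{\rm VLS}=\frac{g_k^T\big(g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\big)}{-\lambda d_{k-1}^Tg_{k-1}+(1-\lambda)\max\{0,g_k^Td_{k-1}\}} \tag{2.1}$$

and required $\sigma<\lambda/2$. We allow a slightly larger range of $\sigma$.

**Algorithm 2.1**

Step 0: Choose $x_1\in\mathbb R^n$, $\varepsilon\ge0$, $\lambda\in(0,1)$ and $0<\delta<\sigma<\lambda/(1+\lambda)$. Put $k=1$.

Step 1: Stop if $\|g_k\|\le\varepsilon$.

Step 2: Form $d_k$ from (1.3) and (2.1).

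Step 3: Take any $\alpha_k>0$ such that

$$f(x_k+\alpha_kd_k)\le f_k+\delta\alpha_kg_k^Td_k, \tag{2.2}$$

$$|g(x_k+\alpha_kd_k)^Td_k|\le-\sigma g_k^Td_k. \tag{2.3}$$

Step 4: Define $x_{k+1}$ by (1.2), increase $k$ by one and return to Step 1.

A sequence generated in this way is called a *run*. We write $e(x)=g(x)/\|g(x)\|$ and $e_k=e(x_k)$.

**Lemma 2.1** *Let $c=1-\dfrac{2\sigma}{\lambda+(1-\lambda)\sigma}\in(0,1)$ and $B=\dfrac1{\lambda c}$. Every run satisfies*

$$g_k^Td_k\le-c\|g_k\|^2, \tag{2.4}$$

$$0\le\beta_k\le B\|e_k-e_{k-1}\|\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\qquad(k\ge2). \tag{2.5}$$

*Proof* Inequality (2.4) is clear for $k=1$. Suppose it holds for $k-1$, and put

$$\rho=\frac{g_k^Td_{k-1}}{|g_{k-1}^Td_{k-1}|}\in[-\sigma,\sigma],\qquad \theta=1-e_k^Te_{k-1}=\tfrac12\|e_k-e_{k-1}\|^2 .$$

Then $0\le\theta\le\|e_k-e_{k-1}\|\le2$ and

$$\beta_k=\frac{\theta\|g_k\|^2}{(\lambda+(1-\lambda)\max\{0,\rho\})\,|g_{k-1}^Td_{k-1}|},$$

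which gives (2.5). Moreover,

$$-\frac{g_k^Td_k}{\|g_k\|^2}=1-\frac{\theta\rho}{\lambda+(1-\lambda)\max\{0,\rho\}}\ge c.\qquad\square$$

**Remark 2.1** Section 3 uses only (2.2)–(2.5), with $\sigma<1$ and constants $0<c\le1\le B$. Its results therefore also hold for the methods of [13, 15] whenever these satisfy the sufficient descent condition.

## 3 Convergence of Algorithm 2.1

We work under the assumption of [6] and one additional assumption.

**Assumption (H)**

(i) The level set $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded.

(ii) There are an open set $V\supset\Omega$ and $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in V$.

**Assumption (S)** The function $f$ is subanalytic.

Under (S), the restrictions of $f$ and $g$ to a closed ball are globally subanalytic. Hence so is every set defined from them by polynomial inequalities and quantifiers [16]. We use three standard facts.

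**(F1)** A continuously differentiable subanalytic function has some exponent $\vartheta<1$ at every point [17]. At a nonstationary point, every exponent is valid.

**(F2)** If $A\subset\mathbb R^n$ is bounded and subanalytic, the number of connected components of the intersection of $A$ with a line is bounded independently of the line [16].

**(F3)** Let $\phi,\psi\ge0$ be continuous subanalytic functions on a compact subanalytic set, and suppose $\psi=0$ wherever $\phi=0$. Then $\psi\le C\phi^\gamma$ for some $C>0$ and $\gamma\in(0,1]$ [18].

Throughout, we write

$$s_k=x_{k+1}-x_k,\qquad \Delta_k=f_k-f_{k+1},\qquad u_k=\frac{d_k}{\|d_k\|},\qquad W_k=\frac{\|d_k\|}{\|g_k\|^2},$$

and $\log^+t=\max\{0,\log t\}$. The letter $C$ denotes a positive constant, independent of the iteration index, whose value may change from line to line. We often use the elementary inequality

$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|}\qquad(a,b\ne0). \tag{3.1}$$

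The first lemma collects standard estimates. Inequality (3.3) is essentially from [5], and (3.5) is Zoutendijk's estimate [19].

**Lemma 3.1** *Under Assumption (H), every run satisfies*

$$W_k\le\frac1{\|g_k\|}+B\|e_k-e_{k-1}\|W_{k-1}, \tag{3.2}$$

$$\|u_k-u_{k-1}\|\le\frac2{\|g_k\|W_k}, \tag{3.3}$$

$$\|s_k\|\le\frac{W_k\Delta_k}{\delta c}, \tag{3.4}$$

$$\Delta_k\ge\frac{c_1}{W_k^2},\qquad c_1=\frac{\delta c^2(1-\sigma)}L. \tag{3.5}$$

*Proof* Inequality (3.2) follows from (1.3) and (2.5). If $\beta_k>0$, then (3.3) is (3.1) with $a=d_k$ and $b=\beta_kd_{k-1}$. If $\beta_k=0$, its right-hand side equals 2.

By (2.2) and (2.4), $\Delta_k\ge\delta c\,\alpha_k\|g_k\|^2$, which is (3.4). By (2.3) and (2.4),

$$L\|s_k\|\|d_k\|\ge(g_{k+1}-g_k)^Td_k\ge(1-\sigma)c\|g_k\|^2.$$

Combining this with (3.4) gives (3.5). $\square$

Now assume (H) and (S). By (F1), each $z\in\Omega$ is the center of a closed ball in $V$ on which (1.4) holds. Every stationary point in this ball has the value $f(z)$, so it belongs to $\Omega$. Choose finitely many of these balls whose interiors cover $\Omega$, and call their union $U$. After increasing $L$, we may assume that

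$$x\in\Omega,\quad\|p-x\|\le\|g(x)\|/L\quad\Longrightarrow\quad p\in U. \tag{3.6}$$

Fix $\eta=1/(4B)$. The next lemma describes the gradient along lines.

**Lemma 3.2** *Suppose that Assumptions (H) and (S) hold.*

(a) *There is an integer $N$ with the following property. If $p_0,\dots,p_l\in U$ are nonstationary and lie in this order on a line, then fewer than $N$ indices $j$ satisfy $\|e(p_j)-e(p_{j-1})\|\ge\eta/2$.*

(b) *If $\Omega$ contains no segment of stationary points, there are an integer $N'\ge2$ and $\gamma\in(0,1]$ such that all collinear points $p_1,\dots,p_{N'}\in U$ satisfy*

$$\min_{i\ne j}\|p_i-p_j\|\le C\max_i\|g(p_i)\|^\gamma. \tag{3.7}$$

(c) *If $f$ is analytic, then $\Omega$ contains no segment of stationary points.*

*Proof* (a) Take a finite grid in $[-1,1]$ with spacing less than $\eta/(2\sqrt n)$. For $1\le i\le n$ and a grid value $a$, put

$$A_{i,a}=\{x\in U:\partial_if(x)>a\|g(x)\|\}.$$

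If $\|e(p_j)-e(p_{j-1})\|\ge\eta/2$, then some coordinate of $e$ changes by at least $\eta/(2\sqrt n)$. Hence one of the sets $A_{i,a}$ contains exactly one of $p_{j-1}$ and $p_j$. By (F2), membership in each of these finitely many sets changes only boundedly often along a line.

(b) The stationary points in $U$ form a bounded subanalytic subset of $\Omega$ that contains no segment. By (F2), there is $N'\ge2$ such that every line contains fewer than $N'$ of them. The collinear tuples in $U^{N'}$ form a compact semialgebraic set. On this set, $\min_{i\ne j}\|p_i-p_j\|$ vanishes wherever $\max_i\|g(p_i)\|$ does. Now apply (F3).

(c) If the analytic map $g$ vanishes on a segment in $\Omega$, it vanishes on the whole line through that segment. Then $f$ is constant on the line, so the line lies in $\Omega$. This contradicts (H)(i). $\square$

The following lemma is the main step. It describes a stretch of iterations during which $W_j$ is large and does not fall by half.

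**Lemma 3.3** *Suppose that Assumptions (H) and (S) hold, and let $J\ge1$ be an integer. There are constants $T$ and $C_0$, the same for all runs starting in $\Omega$, with the following property. Suppose that $h>0$ and*

$$hW_k\ge4,\qquad \|g_j\|\ge h,\qquad W_j\ge\tfrac12W_k\qquad(k\le j\le k+T). \tag{3.8}$$

*Put $D=f_k-f_{k+T}$ and $p_j=x_k+u_k\sum_{i=k}^{j-1}\|s_i\|$. Then*

$$\|x_j-p_j\|\le C_0D/h\qquad(k\le j\le k+T). \tag{3.9}$$

*Moreover, there are indices $k=k_0<k_1<\dots<k_J\le k+T$ such that, for $1\le i\le J$,*

$$\|p_{k_i}-p_{k_{i-1}}\|\ge\frac{h^2W_k}{C_0},\qquad \min_{k_{i-1}\le j\le k_i}\|g_j\|\le\frac{C_0D}h. \tag{3.10}$$

*In particular, $D\ge h^2/C_0$.*

*Proof* Choose an integer $T$ with $2^{T-1}\ge(8B)^{JN}$. For $k<j\le k+T$, (3.8) gives $1/\|g_j\|\le W_j/2$. Hence, by (3.2),

$$W_j\le2B\|e_j-e_{j-1}\|W_{j-1}.$$

Call $j$ a *turning index* if $\|e_j-e_{j-1}\|>\eta$. Then $W_j\le4BW_{j-1}$ at turning indices, and $W_j\le W_{j-1}/2$ at the others. If there are $\nu$ turning indices in $(k,k+T]$, then

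$$\tfrac12\le W_{k+T}/W_k\le(4B)^\nu2^{\nu-T},$$

so $\nu\ge JN$. Let $k_i$ be the $(iN)$th turning index.

By (3.3) and (3.8), any two of $u_k,\dots,u_{k+T}$ differ in norm by at most $\omega=4T/(hW_k)$. By (3.4), the length $\ell=\sum_{j=k}^{k+T-1}\|s_j\|$ is at most $(4B)^TW_kD/(\delta c)$. Therefore

$$\omega\ell\le CD/h. \tag{3.11}$$

Since $x_j-p_j=\sum_{i=k}^{j-1}\|s_i\|(u_i-u_k)$, this proves (3.9).

Fix $i$ and write $a=k_{i-1}$ and $b=k_i$. Put

$$\ell_i=\sum_{j=a}^{b-1}\|s_j\|=\|p_b-p_a\|,\qquad p'_j=x_a+u_a\sum_{l=a}^{j-1}\|s_l\|\quad(a\le j\le b).$$

The points $p_j'$ lie in order on a line, and $\|x_j-p'_j\|\le\omega\ell_i$.

Suppose that $\|g_j\|\ge8L\omega\ell_i/\eta$ for all $j\in[a,b]$. Then $p_j'\in U$ by (3.6), and $\|g(p'_j)-g_j\|\le\eta\|g_j\|/8$. Thus $p_j'$ is nonstationary, and $\|e(p_j')-e_j\|\le\eta/4$ by (3.1). Each of the $N$ turning indices in $(a,b]$ then satisfies $\|e(p'_j)-e(p'_{j-1})\|\ge\eta/2$. This contradicts Lemma 3.2(a).

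Hence some $j\in[a,b]$ satisfies

$$h\le\|g_j\|\le\frac{8L\omega\ell_i}\eta=\frac{32LT\ell_i}{\eta hW_k}.$$

The outer terms give the first inequality in (3.10). The second follows from $\ell_i\le\ell$ and (3.11). Finally, $h\le C_0D/h$ gives the last assertion. $\square$

We first use Lemma 3.3 to count iterations.

**Lemma 3.4** *Suppose that Assumptions (H) and (S) hold. Let $H:[f_K,f_1]\to(0,\infty)$ have Lipschitz constant at most 1, and suppose that $\|g_k\|^2\ge H(f_k)$ for $1\le k\le K$. Then*

$$K\le C\Big(1+\int_{f_K}^{f_1}\frac{ds}{H(s)}\Big), \tag{3.12}$$

*where $C$ is independent of $H$ and is the same for all runs starting in $\Omega$.*

*Proof* Put

$$h_k=\sqrt{H(f_k)},\qquad \Phi_k=\int_{f_k}^{f_1}\frac{ds}{H(s)},\qquad E_k=\log^+(h_kW_k).$$

Then $E_1=0$, because $W_1=1/\|g_1\|$. Since $|(\log H)'|\le1/H$ almost everywhere, we have $h_j/h_{j-1}\le\exp\big(\frac12(\Phi_j-\Phi_{j-1})\big)$. So (3.2) gives

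$$E_j\le E_{j-1}+\log(3B)+\tfrac12(\Phi_j-\Phi_{j-1}). \tag{3.13}$$

Take $T$ and $C_0$ from Lemma 3.3 with $J=1$. Fix

$$0<a<\min\{\log2,\ c_1/64,\ 1/(4C_0)\},$$

and choose $M$ with $(M-\frac12)a\ge T\log(3B)+1$. Put $P_k=M\Phi_k-E_k$. We claim that whenever $k+T\le K$, some $j\in(k,k+T]$ satisfies

$$P_j\ge P_k+\tfrac12\log2. \tag{3.14}$$

If $\Phi_{k+T}-\Phi_k>a$, then (3.13) gives (3.14) with $j=k+T$.

Otherwise $\frac12h_k^2\le H\le2h_k^2$ on $[f_{k+T},f_k]$. Put $h=h_k/\sqrt2$. Then $\|g_j\|\ge h$ for $k\le j\le k+T$, and

$$D=f_k-f_{k+T}\le4ah^2.$$

Together with (3.5), this gives $hW_k\ge4$. It also gives $D<h^2/C_0$, so by Lemma 3.3 the last condition in (3.8) must fail. Thus $W_j<W_k/2$ for some $j\in(k,k+T]$, and then $h_jW_j\le h_kW_k/\sqrt2$. Since $h_kW_k\ge4$, we obtain $E_j\le E_k-\frac12\log2$. As $\Phi_j\ge\Phi_k$, (3.14) follows.

Starting from $k=1$, we can apply (3.14) at least $(K-1)/T-1$ times. Since $P_1=0$ and $P_j\le M\Phi_K$ for $j\le K$, this proves (3.12). $\square$

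For an infinite run, put $f^*=\lim f_k$ and $r_k=f_k-f^*>0$. We call $\vartheta\in[\frac12,1)$ *admissible* for the run if, for some $\mu>0$,

$$\|g_k\|\ge h_k:=\sqrt\mu\,r_k^\vartheta\qquad\text{for all }k. \tag{3.15}$$

The accumulation points form a compact set on which $f=f^*$. Cover this set by finitely many balls on which (1.4) holds. All but finitely many iterates lie in these balls, and $g_k\ne0$ for every $k$. Hence an admissible exponent always exists by (F1). Moreover, $\vartheta$ is admissible if $f$ has exponent $\vartheta$ at every stationary accumulation point.

The next lemma takes the place of the missing angle condition.

**Lemma 3.5** *Suppose that Assumptions (H) and (S) hold and that $\Omega$ contains no segment of stationary points. Let $\gamma$ be as in Lemma 3.2(b), let $\vartheta$ be admissible for an infinite run, and put*

$$\kappa=1-2\vartheta+\gamma(1-\vartheta).$$

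*Then the sequence $Y_k=r_k^{1-\kappa}W_k$ is bounded.*

*Proof* Since $\gamma(1-\vartheta)\le\frac12\le\vartheta$, we have $1-\kappa\ge\vartheta$. Take $T$ from Lemma 3.3 with $J=2N'$. The sequence $h_j$ in (3.15) is decreasing, so iterating (3.2) gives $W_j\le C_1(W_k+1/h_j)$ for $k\le j\le k+T$, with $C_1$ independent of $k$. Thus

$$Y_j\le C_1(r_j/r_k)^{1-\kappa}Y_k+C\qquad(k\le j\le k+T). \tag{3.16}$$

We claim that for every large $k$, some $j\in(k,k+T]$ satisfies

$$Y_j\le\tfrac12Y_k+C. \tag{3.17}$$

If $C_1(r_{k+T}/r_k)^{1-\kappa}\le\frac12$, take $j=k+T$. If $W_j<W_k/2$ for some $j\in(k,k+T]$, take that $j$. In the remaining case we show that $Y_k\le C$. Then (3.17) holds with $j=k+1$ by (3.16).

In that case, $h:=h_{k+T}$ satisfies $h\ge r_k^\vartheta/C$. If $hW_k<4$, then $Y_k\le Cr_k^{1-\kappa-\vartheta}\le C$. If $hW_k\ge4$, then (3.8) holds, and

$$D/h\le r_k/h\le Cr_k^{1-\vartheta}.$$

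From each of the blocks $[k_{i-1},k_i]$ with $i=1,3,\dots,2N'-1$, choose an index $j$ at which $\|g_j\|$ is smallest. The corresponding $N'$ points $p_j$ are collinear. Any two of them are separated by an even-numbered block, so by (3.10) their distance is at least $h^2W_k/C_0$.

By (3.9), each of these points satisfies $\|p_j-x_j\|\le Cr_k^{1-\vartheta}$, so it lies in $U$ when $k$ is large. By (3.10) and the Lipschitz condition, $\|g(p_j)\|\le Cr_k^{1-\vartheta}$. Now (3.7) yields

$$r_k^{2\vartheta}W_k\le Cr_k^{\gamma(1-\vartheta)},$$

which says that $Y_k\le C$. This proves the claim.

By (3.17), $Y_k$ is bounded along a sequence of indices with gaps at most $T$. By (3.16), it is bounded along the whole sequence. $\square$

**Theorem 3.1** *Suppose that Assumptions (H) and (S) hold. Consider any infinite run of Algorithm 2.1, and let $\vartheta$ be admissible for it.*

(i) *For every $\epsilon>0$, the set $\{k:\|g_k\|\ge\epsilon\}$ has density zero. Equivalently,*

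$$\lim_{K\to\infty}\frac1K\sum_{k=1}^K\|g_k\|=0.$$

(ii) *If $\vartheta=\frac12$, then $f_k-f^*$ tends to zero R-linearly. If $\vartheta>\frac12$, then $f_k-f^*=O(k^{-1/(2\vartheta-1)})$.*

(iii) *Suppose that $\Omega$ contains no segment of stationary points and that $\vartheta<(1+\gamma)/(2+\gamma)$, with $\gamma$ as in Lemma 3.2(b). Then $x_k$ converges to a stationary point $x^*$, and with $\kappa>0$ as in Lemma 3.5,*

$$\|x_k-x^*\|\le\sum_{j\ge k}\|s_j\|\le C(f_k-f^*)^\kappa. \tag{3.18}$$

*The value $\vartheta=\frac12$ always satisfies this restriction on $\vartheta$. In that case there is $q\in(0,1)$ such that*

$$\|x_k-x^*\|+\|g_k\|\le Cq^k. \tag{3.19}$$

*Proof* (i) Let $I=\{k:\|g_k\|\ge\epsilon\}$, and assume that $I$ is infinite. Put $m_k=h_kW_k$ and $E_k=\log^+m_k$, with $h_k$ from (3.15). Since $h_k$ is decreasing, (3.2) gives

$$m_k\le1+B\|e_k-e_{k-1}\|m_{k-1},\qquad E_k\le E_{k-1}+\log(3B). \tag{3.20}$$

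*Step 1: $m_k\to\infty$ along $I$.* Put $a=\delta c\epsilon/(8BL)$. Suppose that some $k\in I$ satisfies $r_k\le a\epsilon/4$ and $W_k\le a/r_k$. We show by induction that

$$\|g_j\|\ge\epsilon/2,\qquad W_j\le a/r_k\qquad(j\ge k).$$

If these bounds hold up to $j-1$, then (3.4) gives $\sum_{i=k}^{j-1}\|s_i\|\le a/(\delta c)$. Hence both $\|g_j-g_k\|$ and $\|g_j-g_{j-1}\|$ are at most $\epsilon/(8B)$. It follows that $\|g_j\|\ge\epsilon/2$ and, by (3.1), that $\|e_j-e_{j-1}\|\le1/(2B)$. Then (3.2) gives

$$W_j\le\frac2\epsilon+\frac a{2r_k}\le\frac a{r_k},$$

which completes the induction.

A bounded sequence $W_j$ contradicts (3.5), because $\Delta_j\to0$. Thus $W_k>a/r_k$ for all large $k\in I$. For these $k$ we have $m_k\ge a\sqrt\mu\,r_k^{\vartheta-1}$, which tends to infinity.

*Step 2: short steps.* Fix $0<\tau<\epsilon/(4BL)$, and let $I_1=\{k\in I:\|s_{k-1}\|\le\tau\}$. For large $k\in I_1$ we have $m_k\ge2$, so (3.20) and (3.1) give $m_k\le(4BL\tau/\epsilon)m_{k-1}$. Hence

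$$E_k\le E_{k-1}-\log\frac\epsilon{4BL\tau}.$$

At every other index $E_k$ increases by at most $\log(3B)$, and $E_k$ is never negative. Therefore the upper density of $I_1$ is at most

$$\frac{\log(3B)}{\log(\epsilon/(4BL\tau))}.$$

*Step 3: long steps.* Fix an integer $T\ge1$. By Step 1 and (3.20), $\min_{k-T\le j\le k}m_j\to\infty$ along $I$. By (3.3), for large $k\in I$ we therefore have $u_k^Tu_j\ge\frac12$ for $k-T\le j\le k$. Consequently,

$$\sum_{j=k-T}^{k-1}\|s_j\|\le2u_k^T(x_k-x_{k-T})\le2\operatorname{diam}\Omega.$$

Consider $T$ consecutive large integers, and apply this bound to the last element of $I\setminus I_1$ among them, if there is one. We find that they include at most $2\operatorname{diam}\Omega/\tau$ elements of $I\setminus I_1$. Since $T$ is arbitrary, $I\setminus I_1$ has density zero.

Letting $\tau\to0$ in Step 2 shows that $I$ has density zero. The statement about averages is equivalent, because $\|g_k\|$ is bounded.

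(ii) Decrease $\mu$ so that $H(s)=\mu(s-f^*)^{2\vartheta}$ has Lipschitz constant at most 1 on $[f^*,f_1]$. Lemma 3.4 gives $k\le C(1+\log(r_1/r_k))$ if $\vartheta=\frac12$, and $k\le C(1+r_k^{1-2\vartheta})$ if $\vartheta>\frac12$. These are the stated rates.

(iii) The restriction on $\vartheta$ says exactly that $\kappa>0$, and we also have $\kappa\le1-\vartheta<1$. We can now sum as in [11]. By (3.4) and Lemma 3.5,

$$\sum_{j\ge k}\|s_j\|\le C\sum_{j\ge k}r_j^{\kappa-1}(r_j-r_{j+1})\le C\int_0^{r_k}s^{\kappa-1}\,ds=\frac C\kappa r_k^\kappa.$$

Hence $x_k$ converges and (3.18) holds. The limit $x^*$ is stationary by (i), so $\|g_k\|\le L\|x_k-x^*\|$. When $\vartheta=\frac12$, (3.19) follows from (3.18) and (ii). $\square$

**Corollary 3.1** *Let $f$ be analytic on $\mathbb R^n$, and let $\Omega$ be bounded. If $f$ is Morse–Bott at every stationary accumulation point of an infinite run of Algorithm 2.1, then the run converges R-linearly to a stationary point. In particular, this holds for every infinite run if $f$ is Morse–Bott at all stationary points in $\Omega$.*

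*Proof* Assumptions (H) and (S) hold, and $\vartheta=\frac12$ is admissible. Apply Lemma 3.2(c) and Theorem 3.1(iii). $\square$

The constants in Theorem 3.1 may depend on the run. The following bound does not.

**Theorem 3.2** *Suppose that Assumptions (H) and (S) hold and that $f$ has exponent $\frac12$ at every stationary point in $\Omega$. There is a constant $C$, depending only on $f,\Omega,\lambda,\sigma,\delta$, such that for $0<\varepsilon\le1$ every run starting in $\Omega$ stops within $C\log(2/\varepsilon)$ iterations.*

*Proof* Cover $\Omega$ by finitely many balls, centered in $\Omega$, on which (1.4) holds with $\vartheta=\frac12$. Let $\mathcal V$ be the set of values of $f$ at their centers. For some $\mu\in(0,1]$,

$$\|g(x)\|^2\ge\mu\operatorname{dist}(f(x),\mathcal V)\qquad(x\in\Omega).$$

If $\|g_k\|>\varepsilon$ for all $k\le K$, then Lemma 3.4 applies with $H(s)=\max\{\varepsilon^2,\mu\operatorname{dist}(s,\mathcal V)\}$. Put $R=\max_\Omega f-\min_\Omega f$. The integral in (3.12) is at most

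$$2|\mathcal V|\int_0^R\frac{ds}{\max\{\varepsilon^2,\mu s\}}\le\frac{2|\mathcal V|}\mu\Big(1+\log^+\frac{\mu R}{\varepsilon^2}\Big).\qquad\square$$

**Remark 3.1** The proof of Theorem 3.1(i) also recovers the theorem of [6] without Assumption (S). If $\|g_k\|\ge\epsilon$ for all $k$, take $h_k=\epsilon$. Then $m_k\to\infty$ by (3.5), and Steps 2 and 3 give a contradiction.

**Remark 3.2** For analytic functions that are not Morse–Bott, parts (i) and (ii) of Theorem 3.1 still apply. We do not decide whether the iterates must converge in that case.

## 4 Examples

The first example shows that "analytic" cannot be replaced by "$C^\infty$" in Corollary 3.1. It also shows that Assumption (S) cannot be replaced by (1.4) in Theorem 3.1(ii).

**Example 4.1** *For any parameters allowed in Algorithm 2.1, there are $f\in C^\infty(\mathbb R^3)$ with bounded level sets and a run that converges to a Morse–Bott local minimizer $0$, such that*

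$$\|x_k\|\sim1/k,\qquad f_k-f(0)\sim\tfrac12e^{-2\sqrt k}.$$

*Proof* We construct the gradients first. Put $a_k=e^{-\sqrt k}$, take any $g_1$ of norm $a_1$, and let $d_1=-g_1$. For $k\ge2$, choose $g_k$ of norm $a_k$ orthogonal to both $g_{k-1}$ and $d_{k-1}$, and set

$$d_k=-g_k+\frac{a_k^2}{\lambda a_{k-1}^2}d_{k-1}.$$

Then $g_k^Td_k=-a_k^2$, and (1.3), (2.1) and (2.3) hold for these vectors.

The vectors $z_k=\lambda^kd_k/a_k^2$ satisfy $z_k=z_{k-1}-\lambda^kg_k/a_k^2$. The increment is orthogonal to $z_{k-1}$ and has norm $\lambda^ke^{\sqrt k}$. Fix $\omega\in(\lambda,1)$. It follows that $z_k=z+O(\omega^k)$ for some $z\ne0$.

Choose orthogonal coordinates $x=(t,y)\in\mathbb R\times\mathbb R^2$ with $z$ on the positive $t$-axis, and write $g_k=(\xi_k,\zeta_k)$. Then

$$u_k=(1,0)+O(\omega^k),\qquad g_k^Tu_k=-\lambda^k/\|z_k\|,$$

so $\xi_k=O(\omega^k)$ and $\|\zeta_k\|^2=a_k^2+O(\omega^{2k})$.

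For $k\ge k_0$, with $k_0$ large, put $x_k=(t_k,y_k)=-\sum_{j\ge k}j^{-2}u_j$. Then

$$t_k\sim-1/k,\qquad t_{k+1}-t_k\sim k^{-2},\qquad y_k=O(\omega^k).$$

Let $\varphi$ be a smooth function supported in $[-1,1]$ and equal to 1 near 0. Define

$$\Gamma(t)=\sum_{k\ge k_0}\varphi\big(4k^2(t-t_k)\big)\Big(y_k-\zeta_k-\frac{\xi_k\zeta_k}{\|\zeta_k\|^2}(t-t_k)\Big),\qquad F(t,y)=\tfrac12\|y-\Gamma(t)\|^2.$$

The summands have disjoint supports that do not contain 0, and their coefficients decay faster than every power of $k$. Hence $\Gamma$ is $C^\infty$ and $\Gamma(0)=0$. The function $F$ is Morse–Bott along its curve of minimizers $y=\Gamma(t)$, and $\|\nabla F\|^2\ge2F$.

By construction, $\nabla F(x_k)=g_k$ and $F(x_k)=\frac12\|\zeta_k\|^2$. Therefore

$$F(x_k)-F(x_{k+1})\sim\frac{a_k^2}{2\sqrt k},\qquad |g_k^Ts_k|=O(\lambda^k).$$

So if $k_0$ is large enough, (2.2) holds and $\|x_k\|<1$ for all $k\ge k_0$.

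For $k=k_0-1,\dots,1$, put $x_k=x_{k+1}-\alpha_kd_k$, with $\alpha_k$ so large that $\|x_k\|>\|x_{k+1}\|+2$. Prescribe the values $f_k=f_{k+1}-g_k^Ts_k$, starting from $f_{k_0}=F(x_{k_0})$. These values satisfy (2.2). Using cutoff functions, choose a smooth $f$ that equals $F$ on the unit ball, equals $\|x\|^2$ outside a large ball, and has value $f_k$ and gradient $g_k$ at $x_k$ for each $k<k_0$. Then $\{x_k\}$ is a run for $f$ with the stated properties. $\square$

The second example shows that the condition on segments cannot be dropped from Theorem 3.1(iii). It uses the values $\lambda=0.8$ and $\delta=0.01$ of [6], and its range of $\sigma$ lies within the range allowed there.

**Example 4.2** *Let $\lambda=0.8$, $\delta=0.01$ and $\frac13<\sigma<\frac25$. The semialgebraic function*

$$f(t,y)=\tfrac12y^2(1+t^2)+\max\{|t|-1,0\}^2,\qquad(t,y)\in\mathbb R^2,$$

*satisfies Assumption (H) and $\|g\|^2\ge2f$, but it has a run that does not converge.*

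*Proof* The properties of $f$ follow by differentiation. Start at $x_1=(a,a)$, with $a>0$ small. For $|t|<1$ the gradient is $g=(y^2t,\,y(1+t^2))$.

We write $d_k=-\nu_k(q_k,y_k)$ with $\nu_k>0$, so that $q_1=a^3/(1+a^2)$. We use two kinds of steps:

$$x_{k+1}=x_k-\tfrac43(q_k,y_k)\quad\text{(long)},\qquad x_{k+1}=x_k-\tfrac23(q_k,y_k)\quad\text{(short)}.$$

In both cases $|y_{k+1}|=|y_k|/3$. The estimates below hold while $|t_k|,|q_k|\le2a$, and the construction maintains these bounds. All implied constants are absolute.

Up to factors $1+O(a^2)$,

$$g_k^Td_k=-\nu_ky_k^2,\qquad g_{k+1}^Td_k=\pm\tfrac13\nu_ky_k^2,\qquad \Delta_k=\tfrac49y_k^2,$$

with the plus sign for a long step. Hence both kinds of steps satisfy (2.2) and (2.3) when $a$ is small. With $\xi=\beta_{k+1}\nu_k$, (1.3) becomes

$$\nu_{k+1}=1+t_{k+1}^2+\xi\frac{y_k}{y_{k+1}},\qquad \nu_{k+1}q_{k+1}=\xi q_k+y_{k+1}^2t_{k+1}.$$

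After a long step, $1-e_{k+1}^Te_k=2+O(a^2)$. Then (2.1) gives $\xi=\frac{10}{39}+O(a^2)$, and so $\nu_{k+1}=\frac9{39}+O(a^2)$. Thus

$$q_{k+1}=A_kq_k+A_k'y_{k+1}^2t_{k+1},\qquad 1.11\le A_k\le1.12,\qquad 4\le A'_k\le5. \tag{4.1}$$

After a short step, $1-e_{k+1}^Te_k=O(a^2y_k^2)$. Then $\xi=O(a^2y_k^2)$ and $\nu_{k+1}=1+O(a^2)$. If $|t_{k+1}|\ge a$, it follows that

$$q_{k+1}=(1+O(a^2))\,y_{k+1}^2t_{k+1}. \tag{4.2}$$

Call $k$ a *starting index* if

$$a\le|t_k|\le2a,\qquad q_kt_k>0,\qquad |q_k|\le3a^3.$$

The index 1 is a starting index. It suffices to show that every starting index $k$ is followed by another one at which $t$ has the opposite sign. By symmetry, let $t_k>0$. Take long steps as long as $t_j>-a$.

During these steps, $q_{j+1}\ge1.1q_j>0$ by induction. If $t_{j+1}\ge0$, this is immediate from (4.1). Otherwise

$$a\le t_k-t_{j+1}=\tfrac43\sum_{i=k}^jq_i\le15q_j,$$

so the last term in (4.1), which is $O(a^3)$, has absolute value at most $0.01q_j$.

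On the other hand, summing (4.1) and using $\sum_jy_j^2=O(a^2)$ gives

$$q_j\le0.09\,(t_k-t_j)+O(a^3).$$

In particular, $q_j\le0.3a$ while $t_j>-a$. Since $q_j$ grows geometrically, there is a first $l>k$ with $t_l\le-a$. It satisfies $t_l\ge-1.4a$ and $0<q_l\le0.4a$.

Now take one short step. Then $-2a\le t_{l+1}\le-a$, and (4.2) shows that $l+1$ is a starting index. Repeating the construction, we obtain a run in which $t_k\ge a$ and $t_k\le-a$ both occur infinitely often. $\square$

The run in Example 4.2 stays in the strip $|t|<1$, so it is also a run for the Morse–Bott polynomial $\frac12y^2(1+t^2)$. Hence boundedness of the iterates cannot replace boundedness of the level set in Corollary 3.1.
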